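\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}{Example}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Plotkin Bound for Entangled Codewords and for Quantum Codes with Minimal Entanglement Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $q$-ary code of length $n$ and minimum distance $d>\theta n$, where $\theta=1-1/q$, has at most $d/(d-\theta n)$ codewords. We prove that this bound of Plotkin holds unchanged when a classical message is stored in $n$ qudits and the codewords are arbitrary entangled states, provided that no entanglement is shared with the receiver. The proof compares the zeros and poles of an enumerator built from a Cauchy determinant. The same enumerator shows that the rate of such codes tends to zero as the relative distance increases to $\theta$. It also shows that the zero-rate error exponent for classical messages on the unassisted qudit erasure channel is $(\theta+o(1))\ln(1/p)$ as the erasure probability $p$ tends to zero.

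We then consider entanglement-assisted quantum codes with $d>(n+2)/2$, which need $c\geq k$ entangled pairs to protect $k$ qudits. In this range a code with $c=k$, additive or not, exists if and only if $q^{2k}$ classical messages can be stored in $n$ qudits with distance $d$. For qubit codes with $c=k$ and $d>(n+2)/2$ this gives $4^k\leq 2d/(2d-n)$, and equality occurs for every $k$. The supremum of the relative distances at which qubit codes with $c=k$ can have positive rate is therefore exactly $1/2$.
\end{abstract}

\section{Introduction}

A basic question about any family of codes is how large the relative distance can be while the rate stays positive. For classical codes over $q$ letters the answer is
\[
\theta=1-1/q .
\]
Below this value the Gilbert--Varshamov bound gives codes of positive rate. Above it the Plotkin bound \cite{Plo60,MS77} limits the size of a code to a constant.

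A quantum code \cite{KL97} cannot have relative distance above $1/2$ asymptotically, since this would allow cloning. Entanglement-assisted (EA) quantum codes \cite{BDM06} escape this restriction. Lai and Ashikhmin \cite{LA18} defined general, possibly nonadditive, EA codes and bounded their size by linear programming. They singled out the range $d>(n+2)/2$ as one in which a good general bound was missing. Grassl \cite{Gra21} reached this range by teleporting $k$ qudits with $c=k$ entangled pairs and protecting the measurement outcomes with a classical code. Grassl, Huber, and Winter \cite{GHW22} proved that $c\geq k$ is necessary there, so we call codes with $c=k$ \emph{minimal-entanglement} codes.

The known bounds do not say whether Grassl's scheme is the best use of these $k$ pairs. The Singleton, Hamming, and first linear programming bounds of \cite{LA18} have the form $2^k\leq 2^c g(n,d)$, from which $k$ cancels when $c=k$. The entropic bounds of \cite{GHW22} give $2k\leq n-d+1$, which allows positive rate at every relative distance below $1$. The Plotkin bound of \cite{LBW14} concerns qubit stabilizer codes and takes effect only above relative distance $3/4$. The sharper arguments of \cite{AL99,GL13,BWK26} use the linear structure of a stabilizer group.

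Behind this question lies a simpler one. Grassl's scheme writes a classical message into $n$ qudits using only basis states. Could entangled codewords do better? In other words, \emph{can $n$ qudits protect a classical message against a larger fraction of errors than $n$ classical symbols can?} Such codes are the hybrid codes of \cite{GLZ17} with no quantum part, and the EA classical codes of \cite{MW23,PG23} with no assistance. Plotkin's proof does not apply to them, because the distance between two entangled states is not a sum over positions. Moreover, an argument that remains valid with shared entanglement cannot give a threshold below $1-1/q^2$, because of dense coding \cite{BW92}. To our knowledge the threshold for general codewords was not known for any $q$.

In this paper we show that the threshold is $\theta$. Any $M$ states of $n$ qudits satisfy Plotkin's inequality on the sum of their pairwise distances, with the classical constant and for all $n$, $q$, and $M$ (Theorem~\ref{thm:plotkin}). We derive this from a more general bound on mutually distant subspaces (Theorem~\ref{thm:main}). That bound also shows that, for fixed $q$, the rate at relative distance $\theta-\epsilon$ is $O(\sqrt{\epsilon})$ (Theorem~\ref{thm:rate}). A robust form of the argument gives the leading term of the zero-rate error exponent of the unassisted erasure channel at low noise (Corollary~\ref{cor:erasure}).

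We then prove that a minimal-entanglement code with $d>(n+2)/2$ always yields $q^{2k}$ states of $n$ qudits at mutual distance at least $d$, and conversely (Theorem~\ref{thm:equiv}). Hence these codes obey the Plotkin bound for $q^{2k}$ codewords, and for prime powers $q$ Grassl's scheme attains it (Corollary~\ref{cor:EA}). Codes with $c>k$ are not covered.

Our enumerator is a particular combination of the permutation invariants studied by Rains \cite{Rai00}. Its coefficients are the terms of a Cauchy determinant, which is familiar as the correlation function of free fermions \cite{MJD00}. The grading by energy used below is close to the fusion filtration of Feigin and Loktev \cite{FL99}. These ideas suggested the proof, but the proof needs only the Cauchy--Binet formula.

Sec.~\ref{sec:prelim} fixes notation. In Sec.~\ref{sec:enum} we define two enumerators and establish their properties. The upper bounds for classical messages are derived in Sec.~\ref{sec:bounds}, and minimal-entanglement codes are treated in Sec.~\ref{sec:EA}. We end with a discussion of what remains open.

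\section{Preliminaries}\label{sec:prelim}

Throughout, $q\geq2$ is an integer, $\cH=(\mC^q)^{\otimes n}$, and $[n]=\{1,\dots,n\}$. The complement of $S\subseteq[n]$ is $\bar S$. Operators on a subsystem are extended by the identity without comment.

\subsection{Distance and Fidelity}

An operator on $\cH$ has \emph{weight} at most $w$ if it acts as the identity outside some set of $w$ positions. For nonzero subspaces $U,U'\subseteq\cH$, let $d(U,U')$ be the least $w$ such that
\[
\bra{v}E\ket{u}\neq0
\]
for some $u\in U$, some $v\in U'$, and some $E$ of weight at most $w$. This is the quantum Hamming distance of \cite{KW12}. It is symmetric, lies between $0$ and $n$, and satisfies $d(U,U)=0$. For nonzero vectors we write $d(u,v)$ for the distance between their spans. On computational basis states it is the usual Hamming distance.

For a unit vector $u$, let $u^S$ be its reduced state on $S$. Let $F(\rho,\tau)=\|\sqrt{\rho}\sqrt{\tau}\|_1$ be the fidelity. We use three standard facts \cite[Ch.~9]{NC00}. Fidelity does not decrease under a channel. It satisfies $\frac12\|\rho-\tau\|_1\leq\sqrt{1-F(\rho,\tau)^2}$. By Uhlmann's theorem, $F(u^S,v^S)$ is the maximum of $|\bra{v}E\ket{u}|$ over unitaries $E$ acting on $\bar S$. In particular,
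\begin{equation}\label{eq:orth}
F(u^S,v^S)=0\qquad\text{whenever }|S|>n-d(u,v).
\end{equation}

\subsection{Codes}

\begin{definition}
Let $1\leq d\leq n$. An $(n,M,d)_q$ \emph{classical-quantum (CQ) code} is a list of unit vectors $\psi_1,\dots,\psi_M\in\cH$ with $d(\psi_i,\psi_j)\geq d$ for all $i\neq j$.
\end{definition}

This is the condition for recovering the message $i$ with certainty after any $d-1$ erasures. It also allows the correction of $\lfloor (d-1)/2\rfloor$ arbitrary errors \cite{GLZ17}. Mixed codewords give nothing more, since each can be replaced by a vector in its support.

The next definition is that of \cite{LA18}, stated for qudits.

\begin{definition}\label{def:EA}
Let $1\leq d\leq n$. Let the sender's system $A$ have state space $\cH$, and let the receiver's system $B$ have dimension $q^c$. An $((n,K,d;c))_q$ \emph{EA quantum code} is a $K$-dimensional subspace $\cQ$ of the joint state space, with projector $P$, such that
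\begin{enumerate}[1)]
\item every unit vector of $\cQ$ has the maximally mixed reduced state on $B$;
\item $PEP$ is a multiple of $P$ for every operator $E$ on $A$ of weight at most $d-1$.
\end{enumerate}
It has \emph{minimal entanglement} if $K=q^c$.
\end{definition}

In both definitions $d$ is a lower bound on the true minimum distance.

\section{Determinantal Enumerators}\label{sec:enum}

We now attach two rational functions to a vector in $\cH^{\otimes m}$. The distances between the $m$ factors will limit the orders of their poles, and the local dimension $q$ will force a zero of high order at the origin.

Regard $\cH^{\otimes m}$ as $m$ copies of $n$ qudits. For a permutation $\sigma$ of $[m]$, let $V_\sigma$ be the unitary on $(\mC^q)^{\otimes m}$ that moves factor $i$ to place $\sigma(i)$. For $\bs=(\sigma_1,\dots,\sigma_n)$, let $V_{\bs}$ apply $V_{\sigma_l}$ to the $m$ qudits in position $l$, for each $l\in[n]$. Put
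\[
n_{ij}(\bs)=|\{l:\sigma_l(i)=j\}| .
\]
Every row and every column of the matrix $(n_{ij}(\bs))$ sums to $n$.

\begin{lemma}\label{lem:contract}
Let $u_1,\dots,u_m,v_1,\dots,v_m\in\cH$ be unit vectors. If $\sigma_l(i)=j$ for all $l\in S$, then
\[
|\bra{v_1\otimes\cdots\otimes v_m}V_{\bs}\ket{u_1\otimes\cdots\otimes u_m}|\leq F(u_i^S,v_j^S).
\]
\end{lemma}
\begin{proof}
Consider the qudits of copy $j$ in the positions $S$. Their reduced state is $u_i^S$ in the vector $V_{\bs}(u_1\otimes\cdots\otimes u_m)$, and it is $v_j^S$ in the vector $v_1\otimes\cdots\otimes v_m$. The left-hand side is the fidelity of these two vectors, and a partial trace does not decrease it.
\end{proof}

Let $\omega=\exp(2\pi\sqrt{-1}/m)$ and
\[
\ell_{ij}(z)=1-\omega^{i-j}z,\qquad i,j\in[m].
\]
Note that $\ell_{ij}(1)=0$ if and only if $i=j$, and that
\begin{equation}\label{eq:flip}
\ell_{ij}(1/z)=-\omega^{i-j}z^{-1}\ell_{ji}(z).
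\end{equation}
For $\Theta\in\cH^{\otimes m}$, put $\gamma_{\bs}=\bra{\Theta}V_{\bs}\ket{\Theta}\prod_l\sgn(\sigma_l)$. The two \emph{determinantal enumerators} of $\Theta$ are
\begin{equation}\label{eq:W}
W(z)=\sum_{\bs}\gamma_{\bs}\prod_{i,j}\ell_{ij}(z)^{-n_{ij}(\bs)},\qquad
W^\perp(z)=\sum_{\bs}\gamma_{\bs}\prod_{i,j}\ell_{ji}(z)^{-n_{ij}(\bs)} .
\end{equation}
Write $W_e$ and $W_e^\perp$ for the coefficients of $z^e$ in their Taylor series at $0$.

To describe these coefficients, call an $m$-element subset $I$ of $[q]\times\{0,1,2,\dots\}$ a \emph{configuration}. Its \emph{energy} is $e(I)=\sum_{(b,r)\in I}r$. At most $q$ elements of $I$ share a value of $r$, so the least possible energy is
\[
T(m)=\sum_{h=0}^{m-1}\lfloor h/q\rfloor .
\]
Grouping the elements by $b$ instead gives
\begin{equation}\label{eq:T}
T(m)=\min_{m_1+\dots+m_q=m}\ \sum_{b=1}^q\binom{m_b}{2}\ \geq\ \frac{m(m-q)}{2q}.
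\end{equation}
Thus $T(m)$ is also the least number of equal pairs among $m$ letters from an alphabet of size $q$. For each configuration, with its elements in a fixed order, define $w_I\in(\mC^q)^{\otimes m}$ by its coordinates
\[
w_I(y)=\det\left[\delta_{y_j,b}\,\omega^{-jr}\right]_{j\in[m],\ (b,r)\in I},\qquad y\in[q]^m .
\]
For an $n$-tuple $\bI=(I_1,\dots,I_n)$ of configurations, let $e(\bI)=\sum_l e(I_l)$, and let $w_{\bI}\in\cH^{\otimes m}$ be the tensor product with $w_{I_l}$ in position $l$. A bar over a vector denotes complex conjugation of its coordinates.

\begin{theorem}\label{thm:enum}
Let $U_1,\dots,U_m$ be nonzero subspaces of $\cH$, and let $\Theta$ be a nonzero vector in $U_1\otimes\cdots\otimes U_m$. Put $a_{ij}=n-d(U_i,U_j)$ and $\Lambda(z)=\prod_{i,j}\ell_{ij}(z)^{a_{ij}}$. Then
\begin{enumerate}[1)]
\item for every $e$,
\[
W_e=\sum_{e(\bI)=e}|\langle w_{\bI}|\Theta\rangle|^2,\qquad
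W_e^\perp=\sum_{e(\bI)=e}|\langle \overline{w}_{\bI}|\Theta\rangle|^2,
\]
and in particular $W_e=W_e^\perp=0$ for $e<nT(m)$;
\item $W(1/z)=(-z)^{mn}\,W^\perp(z)$;
\item $\Lambda(z)W(z)$ is a nonzero polynomial.
\end{enumerate}
\end{theorem}
\begin{proof}
1) On $(\mC^q)^{\otimes m}$ define
\[
G(z)=\sum_\sigma\sgn(\sigma)\prod_{i=1}^m\ell_{i,\sigma(i)}(z)^{-1}\,V_\sigma .
\]
Expanding the tensor power gives $W(z)=\bra{\Theta}G(z)^{\otimes n}\ket{\Theta}$. Since the transpose of $V_\sigma$ is $V_{\sigma^{-1}}$, we also have $W^\perp(z)=\bra{\Theta}(G(z)^{\mathsf T})^{\otimes n}\ket{\Theta}$. For $x,y\in[q]^m$ we have $\bra{y}V_\sigma\ket{x}=\prod_i\delta_{x_i,y_{\sigma(i)}}$, and hence
\[
\bra{y}G(z)\ket{x}=\det\left[\frac{\delta_{x_i,y_j}}{1-\omega^{i-j}z}\right]_{i,j\in[m]} .
\]
For $|z|<1$ the $(i,j)$ entry of this matrix equals
\[
\sum_{b=1}^q\sum_{r\geq0}\left(\delta_{x_i,b}\,\omega^{ir}\right)z^r\left(\delta_{y_j,b}\,\omega^{-jr}\right).
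\]
Apply the Cauchy--Binet formula to the sum truncated at $r\leq r_0$. The truncation does not affect the Taylor coefficients of order at most $r_0$, and $r_0$ is arbitrary. We obtain the identity of power series
\[
G(z)=\sum_I z^{e(I)}\ket{w_I}\bra{w_I}.
\]
Transposition replaces $w_I$ by $\overline{w}_I$. Taking $n$th tensor powers proves 1).

2) Substitute (\ref{eq:flip}) in (\ref{eq:W}), and use $\sum_{i,j}n_{ij}(\bs)=mn$ and $\sum_{i,j}(i-j)\,n_{ij}(\bs)=0$.

3) Suppose $n_{ij}(\bs)>a_{ij}$ for some $i,j$. By Lemma~\ref{lem:contract} and (\ref{eq:orth}), every matrix element of $V_{\bs}$ between product vectors of $U_1\otimes\cdots\otimes U_m$ is zero. By linearity $\gamma_{\bs}=0$. Therefore
\begin{equation}\label{eq:N}
\Lambda(z)W(z)=\sum_{\bs:\ n_{ij}(\bs)\leq a_{ij}\ \forall i,j}\gamma_{\bs}\prod_{i,j}\ell_{ij}(z)^{a_{ij}-n_{ij}(\bs)},
\end{equation}
which is a polynomial. Now put $z=1$. Since $a_{ii}=n$, a term vanishes unless $n_{ii}(\bs)=n$ for all $i$, that is, unless every $\sigma_l$ is the identity. The value of (\ref{eq:N}) at $z=1$ is thus
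\begin{equation}\label{eq:N1}
\|\Theta\|^2\prod_{i\neq j}(1-\omega^{i-j})^{a_{ij}},
\end{equation}
and this is not zero.
\end{proof}

\section{Upper Bounds for CQ Codes}\label{sec:bounds}

We begin with a general bound and then specialize it. Let $D(\alpha)$ be the number of $n$-tuples $\bI$ of configurations with $e(\bI)\leq\alpha$.

\begin{theorem}\label{thm:main}
Let $U_1,\dots,U_m$ be nonzero subspaces of $\cH$, and let $\alpha=\sum_{i<j}\left(n-d(U_i,U_j)\right)$. Then
\[
\prod_{i=1}^m\dim U_i\leq 2D(\alpha).
\]
In particular, $\alpha\geq nT(m)$.
\end{theorem}
\begin{proof}
Suppose the first inequality fails. Then some nonzero $\Theta\in U_1\otimes\cdots\otimes U_m$ is orthogonal to $w_{\bI}$ and $\overline{w}_{\bI}$ for all $\bI$ with $e(\bI)\leq\alpha$. By part 1) of Theorem~\ref{thm:enum}, both $W$ and $W^\perp$ vanish to order at least $\alpha+1$ at $0$. By part 3), $N=\Lambda W$ is a nonzero polynomial, and it is divisible by $z^{\alpha+1}$.

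By part 2), $W(z)=O(|z|^{-mn-\alpha-1})$ as $z\to\infty$. The degree of $\Lambda$ is $mn+2\alpha$, so $\deg N\leq\alpha-1$. This is a contradiction.

The product of the dimensions is at least $1$, so $D(\alpha)>0$. This means $\alpha\geq nT(m)$.
\end{proof}

\subsection{The Plotkin Bound}

\begin{theorem}\label{thm:plotkin}
For any nonzero $\psi_1,\dots,\psi_M\in(\mC^q)^{\otimes n}$,
\begin{equation}\label{eq:plotkin}
\sum_{i<j}d(\psi_i,\psi_j)\ \leq\ n\left(\binom M2-T(M)\right)\ \leq\ \frac{\theta nM^2}{2}.
\end{equation}
Hence every $(n,M,d)_q$ CQ code with $d>\theta n$ satisfies
\[
M\leq\frac{d}{d-\theta n},
\]
and if also $q=2$, then $M\leq2\lfloor d/(2d-n)\rfloor$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=M$ and $U_i=\mC\psi_i$, and then use (\ref{eq:T}). For a code, (\ref{eq:plotkin}) gives $d(M-1)\leq\theta nM$, which is the second claim.

Let $q=2$, so that $\binom M2-T(M)=\lfloor M^2/4\rfloor$. If $M$ is even, the last claim follows from $M/2\leq d/(2d-n)$. If $M\geq3$ is odd, (\ref{eq:plotkin}) gives $2dM\leq n(M+1)$, that is, $(M+1)/2\leq d/(2d-n)$. The case $M=1$ is trivial.
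\end{proof}

The first inequality in (\ref{eq:plotkin}) is sharp for all $q$ and $M\geq 2$. Take the classical code whose columns are all words in $[q]^M$ with exactly $T(M)$ equal pairs. By symmetry it is equidistant, and it attains the bound. So the largest relative distance of a CQ code with $M$ codewords, over all lengths, is $1-T(M)/\binom M2$, exactly as for classical codes.

For qubits one can say more. By Levenshtein's theorem \cite[Ch.~2]{MS77}, if Hadamard matrices of all orders divisible by $4$ exist, then for even $d$ with $n/2<d\leq n$ there is a binary code of length $n$, distance $d$, and size $2\lfloor d/(2d-n)\rfloor$. Under that hypothesis, $n$ qubits and $n$ bits store exactly the same number of messages at every even distance $d>n/2$.

\textbf{Remark:} One might try to prove Theorem~\ref{thm:plotkin} from the inequality $d(u,v)\leq\sum_l\left(1-\Tr u^{\{l\}}v^{\{l\}}\right)$, which holds for product states. That inequality is false in general. Restrict the $n$th tensor power of $(\sqrt3\ket0+\ket1)/2$ to strings of weight at most $(1/4+\epsilon)n$, and that of $(\ket0+\sqrt3\ket1)/2$ to strings of weight at least $(3/4-\epsilon)n$. The resulting states have distance at least $(1/2-2\epsilon)n$. They are exponentially close to the original ones, so the sum on the right is $n/4+o(1)$.

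\subsection{A Bound Below the Plotkin Range}

Theorem~\ref{thm:plotkin} alone does not exclude a jump in the rate at relative distance $\theta$. Classically one excludes it by keeping the codewords with a common prefix, but entangled codewords have no prefixes. We use subspaces of higher dimension instead.

\begin{theorem}\label{thm:rate}
Let $t\geq0$. Every $(n,M,d)_q$ CQ code with $d\geq\theta n-t$ satisfies
\[
M\leq4n^2\exp\left(q+\pi\sqrt{q(nt+1)/3}\right).
\]
In particular, for fixed $q$ we have $M=O(n^2)$ if $d\geq\theta n$, and if $d\geq\delta n$ with $\delta\leq\theta$, then
\[
\frac{\log_qM}{n}\leq\frac{\pi}{\ln q}\sqrt{\frac{q(\theta-\delta)}{3}}+o(1).
\]
\end{theorem}
\begin{proof}
Let $m=n^2$. We may assume $M\geq m$. Put $L=\lfloor M/m\rfloor$, choose $m$ disjoint groups of $L$ codewords, and let $U_i$ be the span of the $i$th group. The codewords are orthonormal, so $\dim U_i=L$. Also $d(U_i,U_j)\geq d$ for $i\neq j$. By (\ref{eq:T}),
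\[
\alpha-nT(m)\leq\binom m2\left(\frac nq+t\right)-\frac{nm(m-q)}{2q}\leq\Delta,
\qquad\text{where }\Delta=\frac{m^2t+mn}{2}.
\]

Let $x=\exp(-\beta)$ with $\beta>0$. The sets of $h$ nonnegative integers, counted by their sums, have generating function $x^{\binom h2}\prod_{r=1}^h(1-x^r)^{-1}$. Moreover,
\[
-\sum_{r\geq1}\ln(1-x^r)\leq-\int_0^\infty\ln(1-\exp(-\beta r))\,dr=\frac{\pi^2}{6\beta}.
\]
Summing over the at most $(m+1)^q$ ways to split $m$ among the values of $b$, we get
\[
\sum_Ix^{e(I)}\leq(m+1)^q\,x^{T(m)}\exp\left(\frac{q\pi^2}{6\beta}\right).
\]
Since $D(\alpha)\leq x^{-\alpha}\left(\sum_Ix^{e(I)}\right)^n$,
\[
\ln D(\alpha)\leq qn\ln(m+1)+\beta\Delta+\frac{nq\pi^2}{6\beta}.
\]
For the best $\beta$, the last two terms add up to $\pi\sqrt{2qn\Delta/3}=\pi m\sqrt{q(nt+1)/3}$. Theorem~\ref{thm:main} gives $L^m\leq2D(\alpha)$. Using $\ln(n^2+1)\leq n$, we find
\[
\ln L\leq\ln2+q+\pi\sqrt{q(nt+1)/3}.
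\]
The claim follows from $M\leq2mL$.
\end{proof}

\subsection{Approximate Codes and the Erasure Channel}

The proof of Theorem~\ref{thm:plotkin} tolerates exponentially small violations of (\ref{eq:orth}).

\begin{theorem}\label{thm:robust}
Let $m>q$ and $s=\left\lceil nT(m)/\binom m2\right\rceil$. For any unit vectors $\psi_1,\dots,\psi_m\in\cH$, there are $i\neq j$ and a set $S$ of $s$ positions such that
\[
F(\psi_i^S,\psi_j^S)\geq(3m)^{-2mn}.
\]
\end{theorem}
\begin{proof}
Let $\eta$ be the largest of these fidelities, and let $\Theta=\psi_1\otimes\cdots\otimes\psi_m$. Put $a=s-1$ and $\alpha=\binom m2a$, so that $\alpha<nT(m)$. In this proof set $a_{ii}=n$ and $a_{ij}=a$ for $i\neq j$. Then
\[
\Lambda(z)=\prod_{i,j}\ell_{ij}(z)^{a_{ij}}=(1-z^m)^{ma}(1-z)^{m(n-a)}.
\]
Call $\bs$ \emph{bad} if $n_{ij}(\bs)>a$ for some $i\neq j$. By Lemma~\ref{lem:contract}, $|\gamma_{\bs}|\leq\eta$ for bad $\bs$. Let $Z$ and $Z^\perp$ be the parts of the two sums in (\ref{eq:W}) that come from bad $\bs$, and let $N=\Lambda\cdot(W-Z)$.

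The function $N$ is the right-hand side of (\ref{eq:N}), so it is a polynomial of degree at most $2\alpha$. As in (\ref{eq:N1}), $|N(1)|=m^{ma}\geq1$. Applying (\ref{eq:flip}) to each term gives
\begin{equation}\label{eq:reverse}
z^{2\alpha}N(1/z)=\Lambda(z)\left(W^\perp(z)-Z^\perp(z)\right).
\end{equation}

By part 1) of Theorem~\ref{thm:enum}, $W$ and $W^\perp$ vanish to order greater than $\alpha$ at $0$. So for $h\leq\alpha$ the coefficient of $z^h$ in $N$ equals that in $-\Lambda Z$. On the circle $|z|=1-1/m$ we have $|\ell_{ij}|\geq1/m$, and hence $|Z|\leq\eta\,(m!)^nm^{mn}$. On the same circle $|\Lambda|\leq2^{mn}$ and $|z|^{-h}\leq\exp(\alpha/(m-1))\leq2^{mn}$. By Cauchy's estimate, each of these coefficients has modulus at most $\eta\,(m!)^n(4m)^{mn}$. The same argument applied to (\ref{eq:reverse}) bounds the remaining coefficients of $N$.

Finally, $2\alpha+1\leq m^2n\leq m^n2^{mn}$ and $m!\leq m^{m-1}$. Therefore
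\[
1\leq|N(1)|\leq(2\alpha+1)\,\eta\,(m!)^n(4m)^{mn}\leq\eta\,(8m^2)^{mn}. \qedhere
\]
\end{proof}

The \emph{erasure channel} replaces a qudit by an orthogonal flag with probability $p$, where $0<p<1$. Let $\varepsilon(n,M)$ be the least maximal error probability for sending one of $M$ classical messages through $n$ independent uses. The input states and the measurement are arbitrary, and there is no feedback or shared entanglement. The \emph{zero-rate error exponent} is
\[
E_0(p)=\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ -\frac1n\ln\varepsilon(n,\lceil q^{rn}\rceil).
\]
Wilde \cite{Wil26} gives a converse for entangled codewords that is tight above a critical rate. The following result concerns the opposite end of the range of rates.

\begin{corollary}\label{cor:erasure}
For every integer $m>q$,
\[
\theta\ln\frac1p\ \leq\ E_0(p)\ \leq\ \frac{m}{m-1}\,\theta\ln\frac1p+4m\ln(3m).
\]
Hence, for fixed $q$, $E_0(p)=(\theta+o(1))\ln(1/p)$ as $p\to0$.
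\end{corollary}
\begin{proof}
For $\delta<\theta$ and small $r$, the Gilbert--Varshamov bound gives classical codes of size $M=\lceil q^{rn}\rceil$ and distance at least $\delta n$. Their error probability is at most $Mp^{\delta n}$. This proves the lower bound.

For the upper bound, keep $m$ of the messages. The error probability is affine in the input state, so we may take the inputs to be pure. Choose $i$, $j$, and $S$ by Theorem~\ref{thm:robust}, and let $\eta$ be the corresponding fidelity. With probability $p^{n-s}$ every position outside $S$ is erased. Given this event, the output is obtained from the reduced state on $S$ by a fixed channel. The conditional error probabilities of $i$ and $j$ then add up to at least $1-\sqrt{1-\eta^2}\geq\eta^2/2$. By (\ref{eq:T}), $n-s\leq\theta nm/(m-1)$. So for $M\geq m$,
\[
\varepsilon(n,M)\geq\tfrac14\,p^{\theta nm/(m-1)}(3m)^{-4mn}.
\]
For the last claim, let $p\to0$ and then $m\to\infty$.
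\end{proof}

\section{EA Quantum Codes with Minimal Entanglement}\label{sec:EA}

We now return to quantum messages. We first reduce minimal-entanglement codes of large distance to CQ codes and then apply Theorem~\ref{thm:plotkin}.

\subsection{Equivalence with CQ Codes}

\begin{theorem}\label{thm:equiv}
Let $(n+2)/2<d\leq n$. Every $((n,K,d;c))_q$ EA quantum code has $K\leq q^c$. One with $K=q^c$ exists if and only if an $(n,q^{2c},d)_q$ CQ code exists.
\end{theorem}

The inequality $K\leq q^c$ is from \cite{GHW22}; we repeat its short proof because we need the case of equality. The ``if'' part is the construction of \cite{Gra21} with general codewords. The new part is ``only if.'' Its proof is in the spirit of the no-broadcasting theorem \cite{BCFJS96} and of the structure theorem for equality in strong subadditivity \cite{HJPW04}, but it uses neither.

\begin{proof}
Let $\phi_1,\dots,\phi_{K^2}$ be a CQ code of distance $d$, where $K=q^c$. Let $Y_1,\dots,Y_{K^2}$ be the generalized Pauli operators on $\mC^K$. The map
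\[
J\xi=\frac1K\sum_{i=1}^{K^2}\phi_i\otimes Y_i\xi
\]
is an isometry. For a unit vector $\xi$, the reduced state of $J\xi$ on $B$ is $K^{-2}\sum_iY_i\ket{\xi}\bra{\xi}Y_i^\dagger=\mathbb I/K$. If $E$ has weight less than $d$, the cross terms in $J^\dagger EJ$ vanish, leaving $K^{-2}\sum_i\bra{\phi_i}E\ket{\phi_i}\,\mathbb I$. So the image of $J$ is an $((n,K,d;c))_q$ code.

Conversely, let $\cQ$ be an $((n,K,d;c))_q$ code with orthonormal basis $\psi_1,\dots,\psi_K$. Introduce a reference system $R$ of dimension $K$, and let
\[
\Omega=K^{-1/2}\sum_x\ket{x}^R\ket{\psi_x}^{AB}.
\]
We write $\rho$ with a subscript for a reduced state of $\Omega$, and $H$ for von Neumann entropy. Condition 1) of Definition~\ref{def:EA}, with polarization, and condition 2) give
\begin{equation}\label{eq:decouple}
\rho_{RB}=\frac{\mathbb I}{Kq^c},\qquad\rho_{RS}=\frac{\mathbb I}{K}\otimes\rho_S\quad\text{for }S\subseteq[n],\ |S|\leq d-1 .
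\end{equation}
Call $S$ \emph{balanced} if $n-d+1\leq|S|\leq d-1$. The complement of a balanced set is balanced. Since $d>(n+2)/2$, balanced sets come in at least two consecutive sizes. Hence any two of them are joined by a chain of balanced sets in which consecutive members are nested.

\emph{Step 1: entropies.} Let $S$ be balanced. By the purity of $\Omega$, (\ref{eq:decouple}), and subadditivity,
\[
\log K+H(\bar S)=H(R\bar S)=H(BS)\leq\log q^c+H(S).
\]
Adding the same inequality for $\bar S$ gives $K\leq q^c$. From now on let $K=q^c$. Then both inequalities are equalities, so $\rho_{BS}=(\mathbb I/K)\otimes\rho_S$.

\emph{Step 2: supports.} For balanced $S$, let $P_S$ and $\Pi_S$ be the projectors onto the supports of $\rho_S$ and $\rho_{RBS}$. Both fix $\Omega$, and $\Pi_S\leq P_S$. By (\ref{eq:decouple}) for $\bar S$, there is a Schmidt decomposition
\[
\Omega=\sum_{x,y}\sqrt{p_y/K}\,\ket{x}^R\ket{y}^{\bar S}\ket{f_{xy}}^{BS}
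\]
with $p_y>0$ and with orthonormal vectors $f_{xy}$. The vectors $K^{-1/2}\sum_x\ket{x}\ket{f_{xy}}$ form an orthonormal basis of the range of $\Pi_S$. So $K\Tr_R\Pi_S=\sum_{x,y}\ket{f_{xy}}\bra{f_{xy}}$. This is the support projector of $\rho_{BS}$, which is $\mathbb I\otimes P_S$ by Step 1. Therefore
\begin{equation}\label{eq:trace}
\Tr_{RB}\Pi_S=P_S .
\end{equation}

\emph{Step 3: nested sets.} Let $S\subset S'$ be balanced. The projectors $P_S$ and $\Pi_S$ fix $\Omega$, so $P_{S'}\leq P_S$ and $\Pi_{S'}\leq\Pi_S$. Hence $P_{S'}\Pi_SP_{S'}-\Pi_{S'}$ is positive semidefinite. By (\ref{eq:trace}), its partial trace over $RB$ is $P_{S'}P_SP_{S'}-P_{S'}=0$, so it is zero. It follows that
\[
(\Pi_SP_{S'}-\Pi_{S'})^\dagger(\Pi_SP_{S'}-\Pi_{S'})=P_{S'}\Pi_SP_{S'}-\Pi_{S'}=0 .
\]
Thus
\begin{equation}\label{eq:nested}
\Pi_{S'}=\Pi_SP_{S'}=P_{S'}\Pi_S .
\end{equation}

\emph{Step 4: commutativity.} Fix an orthonormal basis of $RB$ and write $\Pi_S=\sum_{\mu,\nu}\ket{\mu}\bra{\nu}\otimes X_S^{\mu\nu}$. The operators $X_S^{\mu\nu}$ act on $S$ and satisfy
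\[
(X_S^{\mu\nu})^\dagger=X_S^{\nu\mu},\qquad P_SX_S^{\mu\nu}P_S=X_S^{\mu\nu}.
\]
Let $f$ be a polynomial without constant term in noncommuting variables indexed by $(\mu,\nu)$, and let $f(X_S)$ be its value at these operators. For balanced $S\subset S'$, (\ref{eq:nested}) gives $f(X_{S'})=f(X_S)P_{S'}$. Since $P_{S'}\Omega=\Omega$, following a chain shows that
\begin{equation}\label{eq:same}
f(X_S)\,\Omega\ \text{ is the same vector for all balanced }S.
\end{equation}
Let $x$ and $y$ be two of the variables. Operators on $S$ commute with operators on $\bar S$, so (\ref{eq:same}) gives
\[
x_Sy_S\Omega=x_Sy_{\bar S}\Omega=y_{\bar S}x_S\Omega=y_{\bar S}x_{\bar S}\Omega=y_Sx_S\Omega .
\]
An operator on $S$ that annihilates $\Omega$ vanishes on the range of $P_S$. Hence $x_Sy_S=y_Sx_S$. For each balanced $S$, the $X_S^{\mu\nu}$ are therefore commuting normal operators.

\emph{Step 5: the codewords.} Fix a balanced set $S_0$. Let $Q_1,\dots,Q_M$ be the projectors onto the joint eigenspaces of the $X_{S_0}^{\mu\nu}$ in the range of $P_{S_0}$. Then
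\[
\Pi_{S_0}=\sum_{i=1}^M\Gamma_i\otimes Q_i
\]
for distinct matrices $\Gamma_i$ on $RB$. Each $\Gamma_i$ is a projector, and it has rank one by (\ref{eq:trace}). The vectors $\Omega_i=Q_i\Omega$ are nonzero and add up to $\Omega$. They satisfy $\Omega_i=Q_i\Pi_{S_0}\Omega=\Gamma_i\Omega_i$. So $\Omega_i=\lambda_i\otimes\phi_i$ for a nonzero vector $\lambda_i$ on $RB$ and a unit vector $\phi_i\in\cH$. By (\ref{eq:decouple}), $\Omega$ has Schmidt rank $K^2$ between $RB$ and $A$. Hence $M\geq K^2$.

Choose a polynomial $f_i$ in the matrix entries that is $1$ at $\Gamma_i$ and is $0$ at the zero matrix and at every other $\Gamma_j$. Then $Q_i=f_i(X_{S_0})$. For any balanced $S$, two uses of (\ref{eq:same}) give
\[
X_S^{\mu\nu}\Omega_i=X_S^{\mu\nu}f_i(X_S)\Omega=X_{S_0}^{\mu\nu}f_i(X_{S_0})\Omega=\Gamma_i^{\mu\nu}\Omega_i .
\]
So $\phi_i$ is an eigenvector of $X_S^{\mu\nu}$ with eigenvalue $\Gamma_i^{\mu\nu}$.

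Now let $i\neq j$, and let $E$ have weight at most $d-1$. Then $E$ acts as the identity on some set $S$ of $n-d+1$ positions, and $S$ is balanced. Choose $\mu,\nu$ with $\Gamma_i^{\mu\nu}\neq\Gamma_j^{\mu\nu}$. Since $E$ commutes with the normal operator $X_S^{\mu\nu}$, the vectors $E\phi_i$ and $\phi_j$ lie in different eigenspaces of it. They are therefore orthogonal. Thus $\phi_1,\dots,\phi_{K^2}$ is an $(n,K^2,d)_q$ CQ code.
\end{proof}

\subsection{The Plotkin Bound for Minimal-Entanglement Codes}

\begin{corollary}\label{cor:EA}
Let $k\geq1$. Every $((n,q^k,d;k))_q$ EA quantum code with $d>\max\{(n+2)/2,\ \theta n\}$ satisfies
\begin{equation}\label{eq:EA}
q^{2k}\leq\frac{d}{d-\theta n}.
\end{equation}
For each prime power $q$ and each $k$, equality holds for infinitely many $n$. For every $q$, minimal-entanglement codes of growing length and relative distance at least $\delta$ can have positive rate if $\delta<\theta$, and they have bounded dimension if $\delta>\theta$.
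\end{corollary}
\begin{proof}
Theorems~\ref{thm:equiv} and \ref{thm:plotkin} give (\ref{eq:EA}), and with it the claim for $\delta>\theta$. The $t$-fold repetition of the $q$-ary simplex code of dimension $2k$ has $n=t(q^{2k}-1)/(q-1)$ and $d=tq^{2k-1}$. So $d-\theta n=t/q$, which gives equality in (\ref{eq:EA}), and $d>(n+2)/2$ for large $t$. The map $J$ in the proof of Theorem~\ref{thm:equiv} works for any $d$. Applying it to Gilbert--Varshamov codes proves the claim for $\delta<\theta$.
\end{proof}

For qubits the bound determines the shortest length exactly for many parameters.

\begin{corollary}
Let $k\geq1$, and let $d\geq4^k$ be a multiple of $4^{k-1}$. The least $n$ for which an $((n,2^k,d;k))_2$ code exists is
\[
n=2d-\lfloor 2d/4^k\rfloor .
\]
\end{corollary}
\begin{proof}
Let $g=\lfloor2d/4^k\rfloor$, so $g\geq2$. If $2d-n>2$, then (\ref{eq:EA}) gives $2d-n\leq g$. So $n\geq2d-g$ in all cases. For the construction, note that $d-g\,4^k/2$ is $0$ or $4^{k-1}$. Juxtapose $g$ copies of the $[4^k-1,2k,4^k/2]$ simplex code and, in the second case, one $[4^k/2,2k,4^{k-1}]$ first-order Reed--Muller code. This gives a $[2d-g,2k,d]$ code, to which we apply $J$.
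\end{proof}

\begin{example}
Let $q=2$, $n=1000$, and $d=510$. By Theorem~\ref{thm:plotkin}, a CQ code has at most $50$ codewords. A minimal-entanglement code therefore has $k\leq2$, and $k=2$ is attained by repeating the $[15,4,8]$ simplex code and padding with zeros. For the same parameters, the entropic bounds of \cite{GHW22} allow every $k\leq245$.
\end{example}

\section{Discussion}

Entanglement among the symbols of a codeword does not move the Plotkin threshold, and it does not raise the best relative distance for any fixed number of messages. For EA quantum codes with minimal entanglement and $d>(n+2)/2$, it follows that neither degeneracy nor nonadditivity can beat the Plotkin bound that applies to teleportation through a classical code.

We have not shown that qudits and classical symbols are equivalent at all distances. Below the threshold, Theorem~\ref{thm:rate} is weaker than the classical bound $1-\delta/\theta$ on the rate. Its proof ignores the distances inside each group of codewords, so there is room for improvement. Do CQ codes obey that linear bound, or even the classical linear programming bounds?

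Two finite-length questions also remain. At $d=n/2$ a binary code has at most $2n$ codewords, whereas we obtain only $O(n^2)$ for qubits. For odd $d$ the classical bound is sharpened by appending a parity bit, and we know no analogue of this step for entangled codewords.

Finally, Theorem~\ref{thm:equiv} needs the exact equality $K=q^c$, which forces the commutativity in Step 4. Some restriction on $c$ is necessary for Corollary~\ref{cor:EA}, since with enough entanglement dense coding gives positive rate up to relative distance $1-1/q^2$.

\end{document}
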